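# On the optimal cost of pseudo-marginal algorithms in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for a $d$-dimensional target whose density can only be estimated without bias, when an estimate whose logarithm has variance $\sigma^2$ takes time proportional to $1/\sigma^2$. The pseudo-marginal random walk Metropolis algorithm is best tuned at $\sigma^2\approx3.283$, and then spends time of order $d$ on each effective sample. We construct a pseudo-marginal Markov chain that spends time of order $\sqrt d$, up to logarithmic factors. It leaves the target exactly invariant and uses neither gradients nor correlated estimates. The bound holds for smooth targets with a Poincaré inequality, and the noise may be non-Gaussian and depend on the position.

We then prove that no algorithm does better under these assumptions. If an estimate costs $c(\sigma^2)$ and the target has condition number $\kappa\le d$, the optimal cost of an effective sample is $\kappa\,d\,c(\sqrt d)$, up to logarithmic factors. For particle filters with $T$ observations, the new chain reduces the cost from order $T^2d$ to order $T^2\sqrt d+Td$.

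## 1. Introduction

Many Bayesian models have a likelihood that cannot be computed but can be estimated without bias, by importance sampling or by a particle filter. Pseudo-marginal algorithms [3, 5, 7] use such estimates in the accept/reject step of a Markov chain and still leave the posterior invariant. Their main drawback is expense. With $m$ simulations the variance $\sigma^2$ of the log-estimate is roughly proportional to $1/m$, and a chain that is fed noisy estimates seldom moves.

Sherlock, Thiery, Roberts and Rosenthal [28] resolved this trade-off for the pseudo-marginal random walk Metropolis algorithm (PsMRWM). As $d\to\infty$, the best choice is $\sigma^2\approx3.283$, with an acceptance rate near $7\%$. Their diffusion limit shows that one effective sample then needs of order $d$ such estimates. This optimum is taken over two tuning parameters of one algorithm, for noise that is Gaussian and has the same law at every position.

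This article optimises over all algorithms and drops both assumptions on the noise. Write $c(\sigma^2)$ for the cost of one estimate. Our main result (Corollary 1) is that the least possible cost of an effective sample is
$$\kappa\,d\,c(\sqrt d)$$
up to logarithmic factors. About $\kappa d$ estimates are still needed, but they can be bought at the price of estimates with variance $\sqrt d$. Under the cost model $c(\sigma^2)=1/\sigma^2$ of [28], the saving over the PsMRWM is a factor of $\sqrt d$.

The optimum is attained by a new chain, which is exact for every target and every unbiased estimator (Theorem 1). It scatters points around the current state on a ladder of length scales, thins them according to estimates of the target, and proposes a move near the centre of the survivors. Distant points see large differences in the log-target, so cheap estimates suffice for them. The chain mixes in about $\kappa\sqrt d$ iterations (Theorem 2), and under the cost model of [28] an iteration costs only logarithmically more than a step of the PsMRWM. The matching lower bound (Theorem 3) covers all adaptive procedures, exact or not. Section 4 applies the results to particle filters.

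### 1.1. The pseudo-marginal setting

The target is $\pi(x)\propto e^{-f(x)}$ on $\mathbb R^d$. A *call* specifies a point $x$ and a noise level $\sigma^2>0$. It returns
$$Y=-\log\hat\pi(x)=f(x)-W,$$
where $W$ is drawn afresh from an unknown law that may depend on both $x$ and $\sigma^2$. Calls are the only access to $f$.

**Assumption 1.** The estimates are unbiased: $\mathbb E[e^W]=1$ for all $x$ and $\sigma^2$.

### 1.2. Previous related literature

The tuning results of [15, 24, 26, 28] all recommend a variance of order one. Further gains have come from extra access to the model, such as common random numbers [14], gradient estimates [22] or a cheap deterministic approximation [27].

For noisy evaluations alone, the closest result is due to Chen, Chewi, Daskalakis and Rakhlin [12]. They sample a strongly log-concave target to high accuracy with about $\kappa d\max(\sigma^2,1)$ evaluations of $f$ under centred noise of variance $\sigma^2$. In the present units this is again a cost of $\kappa d$. Our noise is not centred: unbiasedness of $\hat\pi$ leaves an unknown bias of order $\sigma^2$ in its logarithm, which averaging the logarithms does not remove. The parallel samplers of [18, 25] also make many evaluations per iteration, but their guarantees concern exact evaluations. Lower bounds for sampling with gradients appear in [11, 13].

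Several of our tools are borrowed.

- The Gaussian auxiliary point and the step size $d^{-1/2}$ come from the proximal sampler [16, 19].
- Poisson auxiliary variables are used for exact subsampling in [29]. Our acceptance step combines the Poisson coin of [10] with a factorised acceptance probability [21].
- The antithetic telescoping sum follows multilevel Monte Carlo [17].
- Weak Poincaré inequalities were brought to pseudo-marginal chains in [4].
- The lower bound uses spherical spin glass fields and a planting argument of the kind in [1].

### 1.3. Notation

The letter $C$ denotes an absolute constant that may change between lines, and $Z,Z',Z_j$ are independent standard Gaussian vectors. We write $[a]_j$ for the projection of $a\in\mathbb R$ onto $[-2^j,2^j]$, and $a^\pm$ for its positive and negative parts. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Finally, $f_t(x)=\mathbb E f(x+\sqrt tZ)$.

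## 2. A multiscale pseudo-marginal algorithm in high dimensions

### 2.1. Proposal distribution

The algorithm has one tuning parameter $L\in[2,d]$, which will be logarithmic. It also involves a small absolute constant $\eta\le1/4$, fixed in the proof of Lemma 2. Set
$$h=\frac{\eta}{\sqrt{dL}},\qquad t_j=2^jh,\qquad \sigma_j^2=\frac{\eta^22^j}{L},\tag{2.1}$$
and let $J$ be the least integer with $t_J\ge1$. Then $t_J<2$, $2^J<2\sqrt{dL}/\eta$ and $\sigma_J^2\le\sqrt d$. Write $Y_j(y)$ for the result of a call at $(y,\sigma_j^2)$. Every call is fresh unless we say otherwise.

As for the PsMRWM, the state is a pair $(x,Y)$, where $Y$ is a stored value of $Y_0(x)$. With probability $1/2$ an iteration does nothing. Otherwise it performs Steps 1–4.

**Step 1 (baselines).** Draw $y_*\sim N(x,hI)$. For $j=0,\dots,J$ compute
$$b_j=\tfrac12\big\{Y_j(y_*+\sqrt{t_j-h}\,Z_j)+Y_j(y_*-\sqrt{t_j-h}\,Z_j)\big\}.$$
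For the rest of the iteration put $F_j(y)=Y_j(y)-b_j$ and $F_{J+1}\equiv0$, and define
$$B_j(y,u)=\tfrac12\{F_j(y+u)+F_j(y-u)\},\qquad D_j(y,u)=F_j(y)-B_{j+1}(y,u).$$

**Step 2 (thinning).** For $j=0,\dots,J$ draw a Poisson$(2^{j+1})$ number of independent points $y\sim N(x,t_jI)$. For each one draw $u'\sim N(0,t_jI)$, and keep $y$ with probability
$$\tfrac12\big(1-2^{-j}[D_j(y,u')]_j\big).$$
Let $\Pi_j$ be the set of points kept. Write $\omega=(y_*,b,\Pi_0,\dots,\Pi_J)$.

**Step 3 (proposal).** Draw $x^*$ from $\gamma_\omega=N(m_\omega,s_\omega I)$, where
$$\frac1{s_\omega}=\frac1h+\sum_j\frac{|\Pi_j|}{t_j},\qquad m_\omega=s_\omega\Big(\frac{y_*}h+\sum_j\sum_{y\in\Pi_j}\frac y{t_j}\Big),$$
and obtain $Y^*=Y_0(x^*)$.

### 2.2. Acceptance probability

In this subsection $b$ is fixed, and at level $j$ the vectors $u,u'$ are independent $N(0,t_jI)$. Define
$$U(x)=\sum_{j=0}^J\mathbb E\,[D_j(x+u,u')]_j .$$
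We shall see that the likelihood of $x$ given $\omega$ is proportional to $e^{U(x)}\gamma_\omega(x)$. The acceptance probability must therefore involve $e^{U-f}$. Estimating the $j$th term of $U$ to constant accuracy could take $4^j$ calls, which is too many, so we rearrange the sum.

A *reference* at $x$ is a draw of $r=[B_0(x,\sqrt hZ)]_{J+1}$. Given $(x,r)$, put $V_{-1}=[B_0(x,\sqrt hZ')-r]_0$ and, for $0\le j\le J$,
$$V_j=\tfrac12\sum_\pm[D_j(x\pm u,u')]_j-[B_j(x,u)-r]_j+\tfrac12\sum_\pm[B_{j+1}(x,u\pm u')-r]_{j+1}.\tag{2.2}$$
The five brackets in (2.2) share the same evaluations, namely $F_j$ at $x\pm u$ and $F_{j+1}$ at the four points $x\pm u\pm u'$. Hence $V_j=0$ whenever none of the five projections is active. In all cases $|V_j|\le2^{j+2}$.

Let $S^\pm(x,r)=\sum_{j=-1}^J\mathbb E V_j^\pm$. Since $u\pm u'\sim N(0,t_{j+1}I)$, the expectations of the $B$ terms telescope and leave only $[-r]_{J+1}=-r$. Thus
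$$U(x)=r+S^+(x,r)-S^-(x,r).\tag{2.3}$$

**Step 4 (acceptance).** Draw references $r$ at $x$ and $r^*$ at $x^*$. Move to $(x^*,Y^*)$ with probability
$$\big\{1\wedge e^{(r^*-Y^*)-(r-Y)}\big\}\;e^{-S^+(x,r)}\;e^{-S^-(x^*,r^*)}.\tag{2.4}$$

The three factors are realised by independent coins. To toss a coin with success probability $e^{-S^\pm}$, draw a Poisson$(2^{j+2})$ number of copies of $V_j$ for each $j$, and let each copy cause failure with probability $2^{-j-2}V_j^\pm$. On average an iteration therefore makes at most $C2^j$ calls at level $\sigma_j^2$.

Let $Q_x$ be the law of $Y_0(x)$, and let $\mu(dx,dY)\propto e^{-Y}Q_x(dY)\,dx$. This is the usual pseudo-marginal target, and its $x$-marginal is $\pi$.

**Theorem 1.** *Let $\pi$ be any positive density and let Assumption 1 hold. Then the chain is $\mu$-irreducible and reversible with respect to $\mu$.*

Theorem 1 is proved in Section 5.1.

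### 2.3. Noise in the estimate of the log-target

Efficiency requires the noise level to control the size of $W$.

**Assumption 2.** For all $x$, $\sigma^2$ and $\lambda\in\mathbb R$, we have $\mathbb E[e^{\lambda W}]\le\exp\{\sigma^2(\lambda^2+|\lambda|)/2\}$.

The Gaussian noise $W\sim N(-\sigma^2/2,\sigma^2)$ of [28] satisfies this. So does any unbiased estimator with
$$\mathbb E\big[e^{\lambda(W-\mathbb EW)}\big]\le e^{\lambda^2\sigma^2/2},\qquad\lambda\in\mathbb R,\tag{2.5}$$
because then $-\sigma^2/2\le\mathbb EW\le0$.

### 2.4. High-dimensional target distribution

**Assumption 3.** The function $f$ is twice continuously differentiable with $\|\nabla^2f\|_{\rm op}\le1$. For some $\kappa\ge1$ and all smooth $g$,
$$\operatorname{Var}_\pi(g)\le\kappa\,\mathbb E_\pi|\nabla g|^2 .$$

The bound $1$ on the Hessian only fixes the unit of length. For a strongly log-concave target one may take $\kappa$ to be the condition number. Neither log-concavity nor a product form is required.

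### 2.5. Speed of mixing

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, let $C_0\log(\kappa d)\le L\le d$, and put $M=C_0\kappa\sqrt{dL}\,\log d$.*

(1) *Ergodic averages. If the chain is stationary and $|\varphi|\le1$, then for all $N\ge1$,*
$$\mathbb E\Big(\frac1N\sum_{k=1}^N\varphi(X_k)-\pi(\varphi)\Big)^2\le\frac{4M}N\operatorname{Var}_\pi(\varphi)+4e^{-L/2}.$$

(2) *Convergence. If the initial law is at most $\Lambda\mu$, then after $k$ iterations the total variation distance to $\mu$ is at most $\Lambda(e^{-k/(2M)}+e^{-L/4})$.*

Theorem 2 is proved in Section 5.2.

## 3. Optimising over all algorithms

### 3.1. Computing time

**Assumption 4.** A call at level $\sigma^2$ costs $c(\sigma^2)>0$, where $c(s)$ is nonincreasing and $s\,c(s)$ is nondecreasing.

This covers $c(s)=1/s$, and also $c(s)=1+t_{\rm rat}/s$, which is used in [28] to allow for a fixed overhead.

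An *algorithm* knows $d$, $\kappa$ and $\varphi$, and is given one draw $X_0\sim\pi$. This draw plays the part of the stationarity assumption in [28]. The algorithm makes an almost surely finite number of calls, each chosen from the earlier answers and its own random numbers, and then returns an estimate of $\pi(\varphi)$. Only calls are charged. A target and a family of noise laws are *admissible* if they satisfy Assumptions 1–3.

Let $\mathcal C(n)$ be the infimum of the budgets for which, for every $|\varphi|\le1$, some algorithm has expected cost within the budget and mean squared error at most $1/n$ on all admissible inputs. This is the cost of $n$ effective samples.

### 3.2. The optimal cost

Put $\ell=\log(dn)$. The next two results hold for $d$ larger than an absolute constant and
$$8\le\kappa\le d,\qquad(\log d)^5\le n\le\exp(d^{1/5}).\tag{3.1}$$

**Theorem 3.** *Let Assumption 4 hold and let $\varphi(x)=\operatorname{sign}(x_1)$. Suppose that an algorithm has mean squared error at most $1/n$ on all admissible inputs. Then its expected cost is at least $\ell^{-9}\,n\kappa d\,c(\sqrt d)$ on some admissible input, whose noise may be taken to satisfy (2.5).*

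Theorem 3 is proved in Section 5.3. With Theorem 2 it gives the main result.

**Corollary 1.** *Under Assumption 4,*
$$\ell^{-9}\le\frac{\mathcal C(n)}{n\,\kappa\,d\,c(\sqrt d)}\le C\ell^{7/2},$$
*and the chain of Section 2 attains the upper bound.*

*Proof.* Only the upper bound remains. Since $\sigma_j^2\le\sqrt d$, Assumption 4 gives
$$2^jc(\sigma_j^2)=\eta^{-2}L\,\sigma_j^2c(\sigma_j^2)\le\eta^{-2}L\sqrt d\,c(\sqrt d).$$
One iteration therefore has expected cost at most $CL\sqrt d\,c(\sqrt d)\log d$.

Take $L$ to be a large multiple of $\ell$, and start from $X_0$ with a fresh estimate. The initial law has density $e^{-W}$ with respect to $\mu$. By (5.2) below, this density is at most $e$ outside an event of probability $Ce^{-L}$. After $N=\lceil20Mn\rceil$ iterations the mean squared error is at most
$$e\,(4M/N+4e^{-L/2})+Ce^{-L}\le1/n.$$
Multiplying $N$ by the cost of an iteration gives the result. ∎

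**Remarks.** (1) With $c\equiv1$, Theorem 3 says that at least $\ell^{-9}n\kappa d$ calls are needed. Under $c(s)=1/s$, every algorithm that keeps $\sigma^2$ bounded therefore loses a factor $\sqrt d$, up to logarithms, whatever its proposal.

(2) The proofs of Theorems 1 and 2 use unbiasedness only at the level $\sigma_0^2$. The other levels may be deterministic approximations of $f$ with error at most $\sigma_j^2/2$.

(3) The lower bound does not need noise that looks unusual. Adding an independent $N(-\sigma^2/4,\sigma^2/2)$ variable to the noise of Section 5.3 preserves admissibility and cannot help the algorithm. The law of $W$ at each point is then within $e^{-\sqrt d/32}$ of a Gaussian law in total variation. The difficulty lies in its unknown mean.

## 4. Application to particle filters

Consider a state space model with parameter $x$ and $T$ observations. Estimate its likelihood by the bootstrap particle filter with $m$ particles and multinomial resampling. Let $\beta_t(z)$ be the likelihood of observations $t,\dots,T$ given that the latent state at time $t$ is $z$.

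**Proposition 1.** *Suppose that $0<\sup\beta_t\le\Gamma\inf\beta_t<\infty$ for all $t$ and $x$. Then Assumptions 1 and 2 hold at level $\sigma^2$ whenever $m\ge\Gamma^4T/(4\sigma^2)$.*

The hypothesis holds with $\Gamma$ independent of $T$ when the transition and observation densities are bounded above and below, uniformly in $x$. A run of the filter takes $Tm$ operations, so we may take $c(s)=T+\Gamma^4T^2/(4s)$. For fixed $\Gamma$ and a posterior satisfying Assumption 3, an effective sample then costs
$$\kappa\,(T^2\sqrt d+Td)$$
up to logarithmic factors. Running $\kappa d$ filters with $m\propto T$ particles, as the standard tuning prescribes, costs $\kappa T^2d$.

## 5. Proofs of results

We use three standard facts. The first is from [23], and the others can be found in [6].

- **(F1)** For $q\ge2$ and continuously differentiable $\psi$, we have $\|\psi(Z)-\mathbb E\psi(Z)\|_q\le C\sqrt q\,\||\nabla\psi(Z)|\|_q$.
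- **(F2)** If $\psi$ is $\sigma$-Lipschitz, then $\psi(Z)$ satisfies (2.5).
- **(F3)** A density proportional to $e^{-V}$ with $\nabla^2V\succeq aI$ has Poincaré constant at most $1/a$. Adding to $V$ a function bounded by $\varepsilon$ multiplies this constant by at most $e^{2\varepsilon}$.

### 5.1. Proof of Theorem 1

Given $(x,y_*,b)$, the sets $\Pi_j$ are independent Poisson processes. The intensity of $\Pi_j$ is
$$\lambda_j(y)\,N(y;x,t_jI),\qquad\lambda_j(y)=2^j-\mathbb E[D_j(y,u')]_j\in[0,2^{j+1}].$$
The functions $\lambda_j$ do not depend on $x$, and neither does the law of $b$ given $y_*$. The intensities have total mass $\sum_j2^j-U(x)$. As a function of $x$, the density of $\omega$ is therefore
$$p(\omega\mid x)\propto e^{U(x)}N(y_*;x,hI)\prod_j\prod_{y\in\Pi_j}N(y;x,t_jI)\propto e^{U(x)}\gamma_\omega(x).$$
If $(X,Y)\sim\mu$, its conditional law given $\omega$ is thus
$$\mu_\omega(dx,dY)\propto e^{U(x)-Y}\gamma_\omega(dx)\,Q_x(dY).\tag{5.1}$$

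Let $P_\omega$ be the kernel of Steps 3 and 4. By (2.3), the product of $e^{U(x)-Y}$ and (2.4) equals
$$\big(e^{r-Y}\wedge e^{r^*-Y^*}\big)\,e^{-S^-(x,r)-S^-(x^*,r^*)}.$$
This is symmetric in $(x,Y,r)$ and $(x^*,Y^*,r^*)$. So is the measure that it multiplies, which is the product of two copies of $\gamma_\omega(dx)Q_x(dY)\mathbb P(dr\mid x,b)$. Hence $P_\omega$ is reversible for $\mu_\omega$, and averaging over $\omega$ gives reversibility for $\mu$. Irreducibility holds because $\gamma_\omega$ has a positive density and (2.4) is positive. ∎

### 5.2. Proof of Theorem 2

The proof has two parts. First, $\omega$ carries limited information about $X$, so a fresh draw from $\mu_\omega$ would make a substantial move. Second, for most $\omega$ the kernel $P_\omega$ makes such a draw with probability bounded below.

Assumption 2 and Chernoff's bound give $\mathbb P(|W|>\sigma^2/2+\sigma s)\le2e^{-s^2/2}$ for $s\ge0$. By (2.1),
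$$\|W\|_L\le C\eta2^j\ \text{ at level }\sigma_j^2,\qquad\mathbb P(|W|>1)\le2e^{-2L}\ \text{ at level }\sigma_0^2.\tag{5.2}$$
Given $b$, put $\bar F_j=f_{t_j}-b_j$ for $j\le J$ and $\bar F_{J+1}=0$. Define
$$G_a=\big\{x:\ |\nabla f(x)|\le a\sqrt d,\ \ |\bar F_j(x)-\bar F_{j+1}(x)|\le a\eta2^j\text{ for }0\le j\le J\big\}.$$
The next two lemmas are proved in the Appendix. They show that the current point usually lies in $G_a$, and that the projections have little effect near this set.

**Lemma 1.** *There is an absolute constant $a$, not depending on $\eta$, such that if $X\sim\pi$ and $b$ is generated from $X$ by Step 1, then $\mathbb P(X\notin G_a)\le(J+2)e^{-L}$. Every point within distance $\sqrt{2h}$ of $G_a$ lies in $G_{2a+3}$.*

**Lemma 2.** *Let $\eta$ be small enough and $C_0$ large enough. For every $b$ and every $x\in G_{2a+3}$, a reference at $x$ satisfies $|r-\bar F_0(x)|\le1/4$ with probability at least $1-e^{-L}$. For such $r$ we have $S^+(x,r)+S^-(x,r)\le3/4$. In particular $|U(x)-\bar F_0(x)|\le1$.*

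Below, $(X,Y,\omega)$ has its stationary law and $g$ is a bounded function of $(x,Y)$.

**Lemma 3.** *With $\mathcal I=(2J+3)/h$, we have $\operatorname{Var}_\mu(g)\le(1+\kappa\mathcal I)\,\mathbb E\operatorname{Var}_{\mu_\omega}(g)$.*

*Proof.* The score is
$$\nabla_x\log p(\omega\mid x)=\frac{y_*-x}h+\Big\{\sum_j\sum_{y\in\Pi_j}\frac{y-x}{t_j}+\nabla U(x)\Big\}.$$
Given $(x,y_*,b)$, the term in braces is a compensated Poisson sum. Since $\lambda_j\le2^{j+1}$, its covariance is at most $\sum_j2^{j+1}t_j^{-1}I=2(J+1)h^{-1}I$. The score is therefore centred with covariance at most $\mathcal I$ times the identity.

For a bounded function $k(\omega)$, put $\bar k(x)=\mathbb E[k\mid X=x]$. Differentiating under the integral and using Cauchy–Schwarz gives $|\nabla\bar k(x)|^2\le\mathcal I\operatorname{Var}(k\mid X=x)$. By Assumption 3,
$$\operatorname{Var}\bar k\le\kappa\mathcal I\,(\operatorname{Var}k-\operatorname{Var}\bar k),\qquad\text{so}\qquad\operatorname{Var}\bar k\le\frac{\kappa\mathcal I}{1+\kappa\mathcal I}\operatorname{Var}k .$$
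Now take $k=\mathbb E[g\mid\omega]$. As $\omega$ is independent of $Y$ given $X$, we have $\operatorname{Var}k=\operatorname{Cov}(g,k)=\operatorname{Cov}(g,\bar k)$. Cauchy–Schwarz yields $\operatorname{Var}k\le\frac{\kappa\mathcal I}{1+\kappa\mathcal I}\operatorname{Var}g$, which is the claim. ∎

Let $\mathcal E_\omega(g)=\langle g,(I-P_\omega)g\rangle_{\mu_\omega}$. Write $W=f(x)-Y$ for the stored noise, and put
$$\delta(\omega)=\mu_\omega\big(x\notin G_a\text{ or }|W|>1\big).$$

**Lemma 4.** *We have $\operatorname{Var}_{\mu_\omega}(g)\le C\mathcal E_\omega(g)+C\{\delta(\omega)+e^{-L}\}\|g\|_\infty^2$.*

*Proof.* We may assume that $\delta=\delta(\omega)\le1/100$. Put $R=f_h-f$, so that $|\nabla R|\le\sqrt{hd}$ and $\|\nabla^2R\|_{\rm op}\le2$. Let $\nu\propto e^R\gamma_\omega$. Since $s_\omega\le h\le1/4$, (F3) shows that $\nu$ has Poincaré constant at most $2h$.

We first show that $\nu$ gives substantial mass to $G=G_a$. Let $G'$ be the $\sqrt{2h}$-neighbourhood of $G$, and let $\pi_\omega\propto e^{U-f}\gamma_\omega$ be the $x$-marginal of (5.1). On $G'$ we have $|U-f-R+b_0|\le1$, by Lemmas 1 and 2. So $d\pi_\omega/d\nu$ varies by a factor of at most $e^2$ on $G'$, and
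$$\nu(G'\setminus G)\le\frac{e^2\delta}{1-\delta}\,\nu(G).$$
The Poincaré inequality for the function $1\wedge\{\operatorname{dist}(x,G)/\sqrt{2h}\}$ gives
$$\nu(G)\,\nu(\mathbb R^d\setminus G')\le\nu(G'\setminus G).$$
Together these give $1-\nu(G)\le2e^2\delta/(1-\delta)\le1/2$. Hence $d\pi_\omega/d\nu\le2e^2$ on $G$.

Next put $\tilde R=R-\gamma_\omega(R)$. Jensen's inequality gives $d\nu/d\gamma_\omega\le e^{\tilde R}$. By (F2), $\tilde R$ satisfies (2.5) under $\gamma_\omega$ with $\sigma^2=h^2d=\eta^2/L$. Cauchy–Schwarz then gives $\nu(|\tilde R|>1)\le Ce^{-L}$. The set
$$\mathcal A=\{x\in G,\ |\tilde R(x)|\le1,\ |W|\le1\}$$
therefore has $\mu_\omega(\mathcal A^c)\le\delta+Ce^{-L}$, and on $\mathcal A$,
$$\mu_\omega(dx,dY)=\pi_\omega(dx)\,e^WQ_x(dY)\le2e^4\,\gamma_\omega(dx)Q_x(dY).$$

Suppose that the current and proposed states both lie in $\mathcal A$. With probability at least $1/2$, both references are as in Lemma 2. Then $r-Y$ is within $1/4$ of $R(x)-b_0+W$, and likewise at the proposal, so (2.4) is at least $e^{-6}$. Thus from every state in $\mathcal A$ the kernel $P_\omega$ dominates $C^{-1}\mu_\omega$ on $\mathcal A$. To finish, write the variance as half the mean squared difference of two independent copies, and split according to whether both lie in $\mathcal A$. ∎

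Under $\mu$ the law of the stored noise is tilted by $e^W$. By Cauchy–Schwarz and (5.2), $\mu(|W|>1)\le Ce^{-L}$. With Lemma 1 this gives $\mathbb E\delta(\omega)\le CJe^{-L}$. The full kernel $P$ has Dirichlet form $\mathcal E=\frac12\mathbb E\mathcal E_\omega$, and $J\le C\log d$. For $C_0$ large, Lemmas 3 and 4 give the weak Poincaré inequality
$$\operatorname{Var}_\mu(g)\le M\mathcal E(g)+e^{-L/2}\|g\|_\infty^2.\tag{5.3}$$

The kernel $P$ is positive because it is lazy, so $\operatorname{Var}_\mu(g)-\operatorname{Var}_\mu(Pg)\ge\mathcal E(g)$. Iterating (5.3),
$$\operatorname{Var}_\mu(P^kg)\le(1-1/M)^k\operatorname{Var}_\mu(g)+e^{-L/2}\|g\|_\infty^2 .$$
By positivity, the autocovariance of $\varphi$ at lag $i$ is at most $\operatorname{Var}_\mu(P^{\lfloor i/2\rfloor}\varphi)$. Summing over lags proves (1). Taking $g$ to be the initial density and using reversibility proves (2). ∎

### 5.3. Proof of Theorem 3

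We add to a Gaussian log-target a random field whose typical size is just below $\sqrt d$. The sign of $\pi(\varphi)$ is set by a small parameter in the covariance of this field. Detecting that parameter takes about $n\kappa d$ evaluations, and estimates with $\sigma^2$ well above $\sqrt d$ can conceal the field in their bias.

Throughout, $o(1)$ refers to $d\to\infty$, uniformly over (3.1), over $c$ and over algorithms. Note that $n/\ell^4\to\infty$ and $\ell\le2d^{1/5}$.

#### 5.3.1. The targets

Set
$$K=\frac\kappa4,\qquad p=\lceil8\ell\rceil,\qquad v=\frac d{\ell^4},\qquad\rho=\frac{10\,\ell^4}{\sqrt{nKd}}.$$
Then $\rho\le\rho\sqrt v=o(1)$. Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and let $\Phi(z)=(z/|z|)^{\otimes p}$, a unit vector. For $|\theta|\le\rho$, let $\mathbb P_\theta$ make
$$\xi_1\sim N(0,(1+\theta)I),\qquad\xi_2\sim N(0,(1-\theta)I)$$
independent, and put $H_i(z)=\langle\xi_i,\Phi(z)\rangle$.

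Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,3]$. With $\chi(z)=\chi_0(|z|/\sqrt d)$ and $\alpha=\pi/4-x_1/\sqrt d$, define
$$H(x)=\sqrt v\,\chi(z)\{H_1(z)\cos\alpha+H_2(z)\sin\alpha\},\qquad f^\circ(x)=\frac{x_1^2}{2K}+\frac{|z|^2}4,$$
and take $f=f^\circ-H$. Then
$$\tfrac12\operatorname{Var}H(x)=\chi(z)^2\big\{\tfrac v2+\Delta(x_1)\big\},\qquad\Delta(x_1)=\tfrac12v\theta\sin(2x_1/\sqrt d).\tag{5.4}$$

**Lemma 5.** *For $\theta=\pm\rho$, the following hold with probability $1-o(1)$.*

(a) *$\sup|\nabla H|\le\sqrt d$ and $\sup\|\nabla^2H\|_{\rm op}\le C\ell^{-1/2}$.*

(b) *Uniformly in $x_1$, $\ \log\int e^{H(x_1,z)}N(dz;0,2I)=v/2+\Delta(x_1)+O(e^{-\ell})$.*

The proof is in the Appendix. Call the field *good* when (a) and (b) hold.

For a good field $\|\nabla^2f\|_{\rm op}\le1$, and the conditional law of $z$ given $x_1$ has Poincaré constant at most $3$. Since $|\Delta''|\le20/\sqrt{nKd}=o(1/K)$, part (b) and (F3) show that the law of $x_1$ has Poincaré constant at most $(1+o(1))K$. For smooth $g$, the function $\bar g(x_1)=\mathbb E_\pi[g\mid x_1]$ has derivative
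$$\bar g'=\mathbb E_\pi[\partial_1g\mid x_1]+\operatorname{Cov}_\pi(g,\partial_1H\mid x_1).$$
By (a) and the conditional Poincaré inequality, the squared covariance is at most $o(1)\,\mathbb E_\pi[|\nabla_zg|^2\mid x_1]$. Hence
$$\operatorname{Var}_\pi g\le\{3+o(1)K\}\,\mathbb E_\pi|\nabla_zg|^2+\{2+o(1)\}K\,\mathbb E_\pi(\partial_1g)^2\le\kappa\,\mathbb E_\pi|\nabla g|^2,$$
and Assumption 3 holds.

Now put $x_1=\sqrt K\zeta$ and $\lambda=2\sqrt{K/d}\le1$. Then $\Delta=\pm10n^{-1/2}\sin(\lambda\zeta)/\lambda$. For $\zeta\sim N(0,1)$,
$$\mathbb E\sin(\lambda|\zeta|)/\lambda\ge\mathbb E|\zeta|-\mathbb E|\zeta|^3/6>0.53.$$
Expanding $e^\Delta$ in (b) to first order leaves an error $O(1/n)$. So for a good field,
$$\pm\pi(\varphi)\ge5/\sqrt n\qquad\text{when }\theta=\pm\rho.\tag{5.5}$$

#### 5.3.2. The noise

We first define *idealised* answers. If $\sigma^2\le\sqrt d$, the answer is $f(x)$. Otherwise let $\tau$ be the largest power of two not exceeding $\sigma^2$, and let $\bar x$ be $x$ rounded to the lattice $d^{-1}\mathbb Z^d$. The answer is
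$$f^\circ(x)-H(\bar x)-\zeta_{\bar x,\tau}+\tau/8,\tag{5.6}$$
where the variables $\zeta_{\bar x,\tau}\sim N(0,\tau\sqrt d/\ell^2)$ are independent and are drawn once, with the target.

For a good field we turn these answers into admissible noise. Call $(\bar x,\tau)$ *regular* if $|\zeta_{\bar x,\tau}|\le\tau/32$. Set $W=0$ if $\sigma^2\le\sqrt d$ or if the pair is not regular. At a regular pair, $|H(x)-H(\bar x)|\le1$ shows that (5.6) equals $f(x)-w$ for some $w\in[-\tau/4,-\tau/16]$. There we set $W=\tau/16$ with probability
$$\varepsilon=\frac{1-e^w}{e^{\tau/16}-e^w}\le e^{-\tau/16},$$
and $W=w$ otherwise.

For every realisation of the $\zeta_{\bar x,\tau}$ we have $\mathbb Ee^W=1$ and $|W|\le\sigma^2/4$, so the input is admissible. It also satisfies (2.5). Indeed, by the Kearns–Saul inequality [9], a variable with two values a distance $s$ apart, the rarer having probability $\varepsilon$, satisfies (2.5) with parameter $s^2/\{2\log(1/\varepsilon-1)\}$. Here $s\le5\tau/16$, so this parameter is at most $\tau$ for large $d$.

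Give a call the *weight* $q=1\wedge(\sqrt d/\sigma^2)$. Assumption 4 implies $q\le c(\sigma^2)/c(\sqrt d)$. Suppose that some algorithm contradicts the theorem. On each of our inputs its total weight then exceeds
$$q_*=20\,\ell^{-9}n\kappa d$$
with probability at most $1/20$. Stop it before it exceeds this weight. Stop it also after a fixed number of calls, so large that this second rule acts with probability at most $1/100$.

Let $A$ be the event that the algorithm finishes unstopped with a positive output. By (5.5) and Markov's inequality, the original algorithm returns the wrong sign with probability at most $1/25$. Hence
$$\mathbb P_\rho(A)-\mathbb P_{-\rho}(A)\ge0.8\tag{5.7}$$
for large $d$.

Up to $o(1)$, (5.7) also holds with idealised answers. The two kinds of answer agree until a call meets an irregular pair or receives the value $W=\tau/16$. For a call of weight $q<1$ we have $\tau\ge\sqrt d/(2q)$. The conditional probability that it produces the first disagreement is therefore at most
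$$2e^{-\tau\ell^2/(2048\sqrt d)}+e^{-\tau/16}\le3e^{-\ell^2/(4096q)}\le3q\,e^{-\ell^2/4096}.$$
The sum over calls is $o(1)$, because $q_*\le20e^{2\ell}$. From now on all answers are idealised.

#### 5.3.3. The initial draw

Let $\gamma^\circ\propto e^{-f^\circ}$. The joint law of $\xi=(\xi_1,\xi_2)$ and $X_0$ is $\mathbb P_\theta(d\xi)\gamma^\circ(dx)\,e^{H(x)}/\gamma^\circ(e^H)$. Compare it with the probability measure
$$\mathbb P_\theta(d\xi)\,\gamma^\circ(dx)\,e^{H(x)-\operatorname{Var}H(x)/2}.\tag{5.8}$$
For a good field, Lemma 5(b) gives $\gamma^\circ(e^H)=(1+o(1))e^{v/2}$. By (5.4), the density of (5.8) relative to the true law is then at least $(1-o(1))e^{-|\Delta(x_1)|}$. This bound tends to $1$ in probability under the true law, so the two laws are $o(1)$ apart in total variation.

Under (5.8) we have $X_0\sim\gamma^\circ$ and
$$\xi=\xi'+\sqrt v\,\chi\,\big((1+\theta)\Phi\cos\alpha,\ (1-\theta)\Phi\sin\alpha\big).$$
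Here $\chi,\Phi,\alpha$ are evaluated at $X_0$, and $\xi'\sim\mathbb P_\theta$ is independent of $X_0$. Deleting the factors $1\pm\theta$ from the shift moves a Gaussian mean by at most $\rho\sqrt v$, which again costs $o(1)$ in total variation.

After these changes, $X_0$ has a law free of $\theta$ and the shift is a known function of $X_0$. Let $a(\theta)$ be the probability of $A$ in this experiment, for $|\theta|\le\rho$. We have shown that
$$a(\rho)-a(-\rho)\ge0.8-o(1).\tag{5.9}$$

#### 5.3.4. The information in the calls

The last lemma is also proved in the Appendix.

**Lemma 6.** *Let $\xi\sim N(0,I_D)$. For $t=1,\dots,N$ observe $\langle e_t,\xi\rangle$ plus fresh $N(0,s_t^2)$ noise, where $0\le s_t\le\infty$. The unit vectors $e_t$ and the numbers $s_t$ may depend on earlier observations and on side information independent of $\xi$. Suppose that $\sum_t(1\wedge s_t^{-2})\le q_*$ always. If $\mathcal F$ is generated by the observations and the side information, then*
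$$\big\|\mathbb E[\,|\xi|^2-D\mid\mathcal F]\big\|_2^2\le6q_* .$$

An exact answer can be computed from the two numbers $\langle\xi_i',\Phi(z)\rangle$. The first answer at a pair $(\bar x,\tau)$ can be simulated from the two numbers $\langle\xi'_i,\Phi(\bar z)\rangle$, each observed with independent Gaussian noise of variance
$$\frac{\tau\sqrt d}{\ell^2v}\ge\frac{\ell^2}{2q}.$$
If $\chi(\bar z)<1$, the simulation adds further independent noise to match (5.6). Later calls at the same pair need no new observation.

Lemma 6 therefore applies to each of $\tilde\xi_1=\xi_1'/\sqrt{1+\theta}$ and $\tilde\xi_2=\xi_2'/\sqrt{1-\theta}$, with the other included in the side information. Given $\xi'$, the probability of $A$ does not depend on $\theta$. Differentiating the Gaussian density of $\xi'$, with $D=(d-1)^p$, gives
$$|a'(\theta)|=\bigg|\mathbb E\Big[\mathbf 1_A\Big\{\frac{|\tilde\xi_1|^2-D}{2(1+\theta)}-\frac{|\tilde\xi_2|^2-D}{2(1-\theta)}\Big\}\Big]\bigg|\le2\sqrt{6q_*}.$$
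Since $\rho^2q_*=8000/\ell$, we obtain $a(\rho)-a(-\rho)=o(1)$. This contradicts (5.9). ∎

### 5.4. Proof of Proposition 1

We use the usual martingale decomposition of the estimate; compare [8]. Let $\bar\beta_t$ be the average of $\beta_t$ over the particles at time $t$, and let $\bar g_t$ be their average observation density. The estimate is $\prod_t\bar g_t$, and $\mathbb E\bar\beta_1$ is the true likelihood. The filter satisfies
$$\mathbb E[\bar\beta_{t+1}\mid\text{past}]=\bar\beta_t/\bar g_t,\qquad\bar\beta_T=\bar g_T .$$
Hence $e^W=\prod_tR_t$ with $R_t=\bar\beta_t/\mathbb E[\bar\beta_t\mid\text{past}]$, which proves Assumption 1.

Given the past, $R_t$ is an average of $m$ independent variables in $[1/\Gamma,\Gamma]$. Changing one of them changes $\log R_t$ by at most $\Gamma^2/m$. By the bounded differences inequality [20], $\log R_t$ conditionally satisfies (2.5) with parameter $\Gamma^4/(4m)$. As $R_t$ has conditional mean one,
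$$\mathbb E[R_t^\lambda\mid\text{past}]\le\exp\{\Gamma^4(\lambda^2+|\lambda|)/(8m)\}.$$
Multiplying over $t$ proves Assumption 2. ∎

## 6. Discussion

We have determined, up to logarithmic factors, the cost of an effective sample when the target is available only through independent unbiased estimates. A noise variance of order one is the right choice for the PsMRWM. Among all algorithms, it is better to use a range of variances extending to about $\sqrt d$, and this can be done without losing exactness.

The results have three limits. First, as in [28], the chain starts in or near stationarity, and we have not bounded the cost of getting there. Second, Theorem 3 is a worst-case statement over noise laws. It does not cover noise that is known to be exactly log-normal, or algorithms that look inside the estimator, although Theorem 2 applies in both settings. Third, the constants and logarithms have not been optimised and we report no numerical experiments. The dimension at which the new chain overtakes a well-tuned PsMRWM is therefore unknown. A diffusion limit for the chain could supply practical tuning rules, as [28] did for the random walk.

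## Appendix: Proof of technical lemmas

In Sections A.1 and A.2 the constants do not depend on $\eta$. We use $t_j\sqrt{dL}=\eta2^j$, together with
$$\||Z|\|_L\le C\sqrt d,\qquad|\nabla f_t-\nabla f_s|\le\sqrt{|t-s|\,d}.$$
The function $Z\mapsto\frac12\sum_\pm f(y\pm\sqrt tZ)$ has gradient of norm at most $t|Z|$. By (F1),
$$\Big\|\tfrac12\sum_\pm f(y\pm\sqrt tZ)-f_t(y)\Big\|_L\le Ct\sqrt{dL}.\tag{A.1}$$

### A.1. Proof of Lemma 1

For every $u$,
$$1=\mathbb Ee^{f(X)-f(X+u)}\ge\mathbb Ee^{-\langle\nabla f(X),u\rangle-|u|^2/2}.$$
Multiplying by $e^{|u|^2/2}$ and averaging over $u\sim N(0,I/2)$ gives $\mathbb Ee^{|\nabla f(X)|^2/4}\le2^{d/2}$. So $|\nabla f(X)|\le3\sqrt d$ except with probability $e^{-d}\le e^{-L}$. Condition on such a value $X=x$.

By (A.1) and (5.2), $\|b_j-f_{t_j-h}(y_*)\|_L\le C\eta2^j$. Put $\psi_j=f_{t_j-h}-f_{t_{j+1}-h}$ for $j<J$, and $\psi_J=f_{t_J-h}$. Since $\mathbb Ef_{t-h}(y_*)=f_t(x)$,
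$$\|\bar F_j(x)-\bar F_{j+1}(x)\|_L\le\|\psi_j(y_*)-\mathbb E\psi_j(y_*)\|_L+C\eta2^j.$$
We have $|\nabla\psi_j|\le\sqrt{t_jd}$ for $j<J$, and $|\nabla\psi_J(y_*)|\le5\sqrt d+|y_*-x|$. In both cases (F1) bounds the first term on the right by $C\sqrt{Lht_jd}\le C\eta2^j$. Markov's inequality and a union bound give the first claim.

For the second claim, move a distance of at most $\sqrt{2h}\le1$ from a point of $G_a$. The gradient of $f$ changes by at most $1$. For $j<J$, the difference $\bar F_j-\bar F_{j+1}$ changes by at most $\sqrt{2ht_jd}\le\eta2^j$. Finally, $\bar F_J$ changes by at most $(a+3)\sqrt d\le(a+3)\eta2^J$. ∎

### A.2. Proof of Lemma 2

Write $u=\sqrt{t_j}Z$ and $u'=\sqrt{t_j}Z'$. Without noise, $D_j(x+u,u')$ has mean $\bar F_j(x)-\bar F_{j+1}(x)$. Its gradient in $(Z,Z')$ has norm at most $2t_j|Z'|$ for $j<J$, and at most $C\sqrt d+2|Z|$ for $j=J$. Summing the constraints that define $G_{2a+3}$ gives $|\bar F_j(x)-\bar F_0(x)|\le C\eta2^j$ for $j\le J+1$. By (F1), (A.1) and (5.2),
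$$\|D_j(x+u,u')\|_L\le C\eta2^j\quad(j\le J),\qquad\|B_j(x,u)-\bar F_0(x)\|_L\le C\eta2^j\quad(j\le J+1).$$
Fix $\eta$ so that $C\eta\le1/(4e)$. Each of these variables is then at most $2^j/4$ in absolute value, except with probability $e^{-L}$.

The case $j=J+1$ shows that $|\bar F_0(x)|\le2^{J+1}$. The projection defining $r$ can therefore only move it closer to $\bar F_0(x)$, and the first claim follows.

Let $|r-\bar F_0(x)|\le1/4$. Then $\mathbb E|V_{-1}|\le1/2$. For $j\ge0$, no projection in (2.2) is active, except with probability $5e^{-L}$. Hence
$$\sum_{j=0}^J\mathbb E|V_j|\le40\cdot2^Je^{-L}\le80\,d\,e^{-L}/\eta\le1/4$$
for $C_0$ large. This is the second claim, and the third follows from (2.3). ∎

### A.3. Proof of Lemma 5

(a) Let $R(z,z')=\langle z,z'\rangle/(|z||z'|)$, and work on the annulus $\sqrt d/2\le|z|\le3\sqrt d$. For unit vectors $e_1,\dots,e_j$ with $j\le3$, the quantity $|\partial_{e_1}\cdots\partial_{e_j}\Phi(z)|^2$ is a derivative of $R^p$ of order $2j$, taken at $z'=z$. There $R=1$, its first derivatives vanish, and its derivatives of order $i\le6$ are at most $Cd^{-i/2}$. Every nonzero term in the chain rule thus has at most $j$ differentiated factors. It follows that
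$$|\partial_{e_1}\cdots\partial_{e_j}\Phi(z)|\le Cs_j,\qquad s_j=(p/d)^{j/2}.$$

For $j\le2$, consider the Gaussian process $(z,e)\mapsto\partial_e^jH_i(z)$. Its standard deviation is at most $Cs_j$, and that of its increments is at most $Cs_j(|z-z'|+|e-e'|)$. Its covering number at scale $\varepsilon s_j$ is therefore at most $(Cd/\varepsilon)^{2d}$. Dudley's entropy bound gives an expected supremum of at most $Cs_j\sqrt{d\log d}$. By Borell's inequality the supremum exceeds its mean by $s_j\sqrt d$ with probability at most $e^{-d/C}$; see [2] for both results.

The derivatives of $\chi$, $\cos\alpha$ and $\sin\alpha$ of order $j$ are at most $Cd^{-j/2}$. So with probability $1-o(1)$,
$$|\nabla H|\le C\sqrt{vp\ell}\le C\sqrt d/\ell,\qquad\|\nabla^2H\|_{\rm op}\le Cp\sqrt{v\ell/d}\le C\ell^{-1/2}.$$

(b) Let $I(x_1)$ be the integral in (b) divided by $e^{v/2+\Delta(x_1)}$. Under $N(0,2I)$ we have $\chi=1$ except with probability $Ce^{-d/C}$. So (5.4) gives $\mathbb EI(x_1)=1+O(e^{-d/C})$.

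The covariance of $H(x_1,z)$ and $H(x_1,z')$ is at most $2v|R(z,z')|^p$. For independent Gaussian $z,z'$ we have $|R|\le1/2$ except with probability $2e^{-(d-1)/8}$. Hence
$$\operatorname{Var}I(x_1)\le\exp(2v2^{-p})-1+2e^{2v-(d-1)/8}\le Ce^{-9\ell/2}.$$

The function $I$ has period $2\pi\sqrt d$. Take a grid of mesh $e^{-\ell}/\sqrt d$ in one period, which has at most $Ce^{2\ell}$ points. By Chebyshev's inequality, $|I-\mathbb EI|\le e^{-\ell}$ on the whole grid except with probability $Ce^{-\ell/2}$. When (a) holds, $\log I$ is $2\sqrt d$-Lipschitz, and this extends the bound to all $x_1$. ∎

### A.4. Proof of Lemma 6

After $t$ observations the posterior law of $\xi$ is $N(m_t,\Sigma_t)$, where $m_0=0$, $\Sigma_0=I$ and
$$m_t=m_{t-1}+k_t\epsilon_t,\qquad\Sigma_t=\Sigma_{t-1}-k_tk_t^\top,\qquad k_t=\frac{\Sigma_{t-1}e_t}{(e_t^\top\Sigma_{t-1}e_t+s_t^2)^{1/2}}.$$
Here $\epsilon_t$ is standard Gaussian given the past, and $k_t=0$ if the denominator vanishes. From $0\preceq\Sigma_t\preceq I$ we get $|k_t|^2\le1\wedge s_t^{-2}$ and $\sum_tk_tk_t^\top\preceq I$.

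The posterior mean of $|\xi|^2-D$ is $|m_t|^2+\operatorname{tr}\Sigma_t-D$. It is a martingale started at zero, with increments $2\langle m_{t-1},k_t\rangle\epsilon_t+|k_t|^2(\epsilon_t^2-1)$. Its final second moment is
$$4\sum_t\mathbb E\langle m_{t-1},k_t\rangle^2+2\sum_t\mathbb E|k_t|^4 .$$
The second sum is at most $q_*$. For the first, $k_t$ is predictable and $m_t$ is a martingale, so Jensen's inequality gives
$$\sum_t\mathbb E\langle m_{t-1},k_t\rangle^2\le\mathbb E\sum_t\langle m_N,k_t\rangle^2\le\mathbb E|m_N|^2=\mathbb E\sum_t|k_t|^2\le q_*.\qquad∎$$

## References

1. Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proc. FOCS*.
2. Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
3. Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72**.
4. Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50**.
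5. Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* **37**.
6. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
7. Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* **164**.
8. Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* **19**.
9. Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* **18**.
10. Beskos, A., Papaspiliopoulos, O. and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12**.
11. Chatterji, N. S., Bartlett, P. L. and Long, P. M. (2022). Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* **28**.
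12. Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
13. Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. *J. ACM* **71**.
14. Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. *J. R. Stat. Soc. B* **80**.
15. Doucet, A., Pitt, M. K., Deligiannidis, G. and Kohn, R. (2015). Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika* **102**.
16. Fan, J., Yuan, B. and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *Proc. COLT*.
17. Giles, M. B. (2015). Multilevel Monte Carlo methods. *Acta Numer.* **24**.
18. Grazzi, S. and Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.
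19. Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. COLT*.
20. McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge Univ. Press.
21. Michel, M., Kapfer, S. C. and Krauth, W. (2014). Generalized event-chain Monte Carlo. *J. Chem. Phys.* **140**.
22. Nemeth, C., Sherlock, C. and Fearnhead, P. (2016). Particle Metropolis-adjusted Langevin algorithms. *Biometrika* **103**.
23. Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**. Springer.
24. Pitt, M. K., Silva, R. S., Giordani, P. and Kohn, R. (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *J. Econometrics* **171**.
25. Pozza, F. and Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
26. Schmon, S. M., Deligiannidis, G., Doucet, A. and Pitt, M. K. (2021). Large-sample asymptotics of the pseudo-marginal method. *Biometrika* **108**.
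27. Sherlock, C., Thiery, A. H. and Golightly, A. (2021). Efficiency of delayed-acceptance random walk Metropolis algorithms. *Ann. Statist.* **49**.
28. Sherlock, C., Thiery, A. H., Roberts, G. O. and Rosenthal, J. S. (2015). On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Ann. Statist.* **43**, 238–275.
29. Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *Proc. NeurIPS*.
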